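# A Nearly Optimal Noise-Tolerant Algorithm to Learn Geometric Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can decide whether it is near a landmark by comparing $n$ points extracted from its visual image with an ideal pattern of $k$ points. Goldman and Scott (1999) showed how to PAC learn one-dimensional patterns under classification noise from a number of examples that grows as $k^4$. Our first contribution is an algorithm that needs only $O(k\log n\log(1/\delta)/(\epsilon^2(1-2\eta_b)^2))$ examples, and fewer when the noise bound $\eta_b$ is small. Its running time is nearly linear in the size of the sample. Our second contribution is an extension to every fixed dimension $d$, with $k^{\lceil d/2\rceil}$ in place of $k$. Under the planted clique conjecture for hypergraphs, no polynomial-time learner achieves a smaller exponent, although the VC dimension is only $O(k\log n)$.

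**Keywords:** PAC learning, classification noise, Hausdorff metric, multiplicative weights, planted clique

## 1. Introduction

We study concepts defined by a target configuration of at most $k$ points. An instance is a configuration of at most $n$ points, and it is positive when its Hausdorff distance from the target is at most one. Each training label is flipped with an unknown probability $\eta\le\eta_b<1/2$.

For points on the line, the main theorem of Goldman and Scott (1999) gives a polynomial-time learner with error $\epsilon$ and confidence $1-\delta$. It uses

$$O\left(\frac{k^4\log n\cdot\log\frac1\epsilon\cdot\left(\log k+\log\log\frac1\epsilon\right)}{\epsilon^2(1-2\eta_b)^2}\,\log\frac{k}{\epsilon\delta(1-2\eta_b)}\right)$$

labeled examples. Our main result, Theorem 3, lowers this to

$$O\left(\frac{k\,(\eta_b+\epsilon)}{\epsilon^2(1-2\eta_b)^2}\,\log\frac{n}{\eta_b+\epsilon}\,\log\frac1\delta\right),\tag{1}$$

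with unlabeled examples included in the count. This is always $O(k\log n\log(1/\delta)/(\epsilon^2(1-2\eta_b)^2))$. Thus we save a factor of $k^3$ and every logarithm of $1/\epsilon$. When $\eta_b\le\epsilon$, the bound is also nearly linear in $1/\epsilon$. We know of no earlier efficient noise-tolerant learner for this class whose sample size is less than quadratic in $k$.

Our second result concerns patterns in $\mathbb R^d$. The same method learns them from a number of examples proportional to $k^{\lceil d/2\rceil}$ (Theorem 4), so the bound is still linear in $k$ in the plane. The exponent comes from the combinatorial complexity of a union of $k$ balls. Under the planted clique conjecture for hypergraphs, every efficient learner must pay it, even without noise (Theorem 5). For completeness, we also show that the conjecture for graphs rules out improving (1) by a power of $\epsilon$ (Theorem 6). The upper bounds are unconditional.

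Section 2 recalls the application, and Section 3 collects the background. Section 4 defines the concept class, and Section 5 discusses earlier algorithms. The new algorithm and its analysis occupy Section 6. Section 7 treats higher dimensions, Section 8 gives the lower bounds, and Section 9 lists open questions.

## 2. The landmark matching problem

In the application described by Goldman and Scott (1999), a robot records the light intensity around its horizon and places a point wherever the intensity changes sharply. Images taken near a landmark serve as positive examples, and images taken elsewhere as negative ones.

Their experiments on real images suffered from a shortage of examples. They also found that information is lost when an image is reduced to points on a line. Our results bear on both difficulties. They reduce the number of examples required, and they allow a second coordinate, such as the size of the intensity change, at almost no further cost in examples. Our work is theoretical, and we report no experiments.

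## 3. Background

### 3.1. PAC learning with classification noise

The learner receives independent examples $X$ from an unknown distribution $\mathcal D$. Each is labeled by a target concept $C$, and the label is then flipped independently with probability $\eta$. Given $\epsilon,\delta\in(0,1/2]$ and $\eta_b$, the learner must output, with probability at least $1-\delta$, a hypothesis $H$ with $\operatorname{err}(H)=\Pr[H(X)\ne C(X)]\le\epsilon$. Any efficiently evaluatable hypothesis is allowed. In the upper bounds, operations on real numbers have unit cost (see Note 1).

Let $R(H)$ be the probability that $H$ disagrees with the noisy label. Then

$$R(H)=\eta+(1-2\eta)\operatorname{err}(H).\tag{2}$$

We write $\lg$ for the base-2 logarithm and $[q]$ for $\{1,\dots,q\}$.

### 3.2. Two combinatorial tools

These results are used only in Section 7.

**Theorem 1** (Blumer et al., 1989). *Let $\mathcal F$ be a suitably measurable family of sets that cuts out at most $\Pi(m)$ subsets of any $m$ instances. For $m\ge8/\beta$, the probability that some member of $\mathcal F$ of measure greater than $\beta$ contains none of $m$ independent examples is at most $2\Pi(2m)2^{-\beta m/2}$.*

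**Theorem 2** (McMullen, 1970). *For fixed $d$, a polytope in $\mathbb R^{d+1}$ with $O(k)$ facets has $O(k^{\lceil d/2\rceil})$ vertices.*

### 3.3. The planted clique conjecture

In a random $r$-uniform hypergraph on $N$ vertices, each set of $r$ vertices is an edge independently with probability $1/2$. To plant a clique, choose a random set of vertices and make all its $r$-subsets edges. The following conjecture is used only for our lower bounds. Luo and Zhang (2020) survey the evidence for it.

**Conjecture $\mathrm{PC}_r$.** *Fix $\gamma>0$. Along any sequence with $N\to\infty$ and clique size at most $N^{1/2-\gamma}$, no randomized circuits of size polynomial in $N$ distinguish the random hypergraph from the planted one with both error probabilities tending to zero.*

The case $r=2$ is the ordinary planted clique conjecture.

We will let each vertex join the clique independently with probability $\rho$, where $\rho^2N\le N^{-\Omega(1)}$. A successful test for this model also refutes the conjecture. Indeed, the clique has size at most $2\rho N$ with probability at least $1/2$, so by averaging the test succeeds for some fixed size in that range.

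## 4. The class of geometric patterns

An instance is a nonempty set $X\subset\mathbb R^d$ of at most $n$ points. For a nonempty set $P$ of at most $k$ points, the concept $C_P$ contains the instances within Euclidean Hausdorff distance one of $P$. Thus $X$ is negative exactly when at least one of the following holds.

1. Some point of $P$ is at distance greater than one from all of $X$.
2. Some point of $X$ is at distance greater than one from all of $P$.

We denote this class by $\mathcal C^d_{k,n}$, and write $\mathcal C_{k,n}$ when $d=1$. The learner is given $k$ and $n$. Since $n$ is only an upper bound, we assume $n\ge\max\{k,3\}$.

A *test* is a function $f$ from instances to $\{0,1\}$. It *fires* on $X$ if $f(X)=1$. We will describe the negative examples, approximately, as those on which one of a few tests fires.

**Definition 1.** Given tests $f_1,\dots,f_K$, let $z^*(X)=\sum_i f_i(X)$. Their *defect* $b(X)$ is $z^*(X)$ if $X$ is positive, and $\max\{0,1-z^*(X)\}$ if $X$ is negative.

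## 5. Earlier algorithms

Goldberg, Goldman, and Scott (1996) learn $\mathcal C_{k,n}$ without noise by greedily covering the negative examples. Goldman and Scott (1999) obtain noise tolerance by carrying out such a covering with statistical queries.

The idea of treating geometric tests as Boolean attributes comes from Goldman, Kwek, and Scott (1997). They apply Winnow (Littlestone, 1988) to discretized, bounded patterns of constant dimension. Winnow's mistake bounds grow as a multiple of the number of corrupted labels, so they do not give arbitrarily small error at a fixed noise rate.

Later work on halfspaces is also relevant, since a disjunction of $k$ attributes has $\ell_1$-margin of order $1/k$. Montasser et al. (2020) handle classification noise for such margins by mirror descent, whose usual analysis costs a factor of $k^2$. Chen et al. (2020) allow instance-dependent noise at a cost of $k^4$. Sabato et al. (2015) obtain a linear dependence on $k$ through an analysis based on local norms. Their guarantee is for the hinge loss, whose minimizer need not recover the target under label noise.

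We combine three ideas from this literature.

- Dividing each update by the current margin is due to Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024), who use it for Euclidean margins.
- Bounding the second-order cost of a multiplicative update by the learner's own score is the local-norm argument of Sabato et al. (2015).
- Using different learning rates at different scales is algorithmic chaining (Gaillard & Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). We use the nested form of Martin et al. (2022), and store weights implicitly in the spirit of Maass and Warmuth (1995).

The linear dependence on $k$ arises because the division in the first idea cancels the cost in the second. The third removes a logarithm.

## 6. The new noise-tolerant algorithm

The algorithm first uses unlabeled examples to build a tree whose leaves are tests. Tests that share a deep ancestor rarely disagree. It then makes one pass through a labeled sample, maintaining a probability distribution on the leaves. It predicts "negative" when the tests that fire have enough total probability. An outer loop searches for the noise rate.

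### 6.1. Details of the algorithm

**Cells.** For a finite set $X$, put $X^+=X+\{-1,0,1\}$. Draw $m_u$ examples, ignore their labels, and let $G$ be the multiset union of their sets $X^+$.

The whole line is the *cell* of level 0. An open cell containing points of $G$ is *divided* at a median $x$ of those points. Its three children, one level down, are its part to the left of $x$, the singleton $\{x\}$, and its part to the right of $x$. Singletons, and open cells containing no point of $G$, are not divided and are called *atoms*. The atoms partition the line. An open cell of level $j$ contains at most $3nm_u2^{-j}$ points of $G$.

**Tests.** For each atom $u$ and each cell $v\supseteq u$ we use the following tests.

- $\mathrm{Far}(u)$ fires if $u$ is disjoint from $X+[-1,1]$.
- $\mathrm{Pre}(v,u)$ fires if some point of $X\cap v$ lies in $u$ or to its left.
- $\mathrm{Suf}(v,u)$ fires if some point of $X\cap v$ lies in $u$ or to its right.

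**The test tree.** These tests are the leaves. When $u$ is a divided cell, $\mathrm{Far}(u)$, $\mathrm{Pre}(v,u)$ and $\mathrm{Suf}(v,u)$ denote internal nodes, whose children are obtained by replacing $u$ with each of its children. Each cell $u$ also has a node $\mathrm{In}(u)$. Its children are $\mathrm{Pre}(u,u)$, $\mathrm{Suf}(u,u)$, and $\mathrm{In}(u')$ for each child $u'$ of $u$. In every case we call $u$ the *cell of the node*. The root has children $\mathrm{Far}(\mathbb R)$ and $\mathrm{In}(\mathbb R)$.

Every node has at most $B=5$ children, and the depth is at most $D=\lfloor\lg(3nm_u)\rfloor+3$. The cell of a node at depth $j\ge1$ has level at least $j-2$.

**The hypothesis.** Fix rates $0<\lambda_0\le\lambda_1\le\cdots$. Each leaf $f$ holds a number $\Phi_f$, initially zero. For an internal node $v$ of depth $j$, with children $c$, define

$$\Phi_v=\frac1{\lambda_j}\ln\sum_c e^{\lambda_j\Phi_c},\qquad p(c\mid v)=e^{\lambda_j(\Phi_c-\Phi_v)}.\tag{3}$$

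Let $p(v)$ be the product of these conditional probabilities along the path from the root to $v$. The *score* of an instance is $z(X)=K\sum_f p(f)f(X)$, where the sum is over leaves. The hypothesis calls $X$ negative if and only if $z(X)\ge1/2$.

**Training.** The basic procedure takes a guess $\theta\in[0,1/2]$ for the noise rate and an accuracy $\alpha\in(0,1/2]$. Its parameters are

$$K=4k+3,\qquad \beta=\frac{\alpha}{32K},\qquad m_u=\Theta\Big(\frac1\beta\log\frac n\beta\Big),\qquad \lambda_0=\frac{\alpha}{8(\theta+\alpha)},$$

$$j_0=\Big\lceil\lg\frac{120n\lambda_0}{\beta}\Big\rceil,\qquad \lambda_j=\min\big\{1,\ \lambda_02^{\max\{0,j-j_0\}/2}\big\},\qquad T=\Big\lceil\frac{8K\ln B}{\alpha}\sum_{j=0}^{D-1}\frac1{\lambda_j}\Big\rceil .$$

> **Train**$(\theta,\alpha)$
>
> 1. Draw $m_u$ examples and build the test tree.
> 2. Choose $\tau$ uniformly from $\{0,\dots,T-1\}$, and do the following $\tau$ times.
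>    - Draw a labeled example $X$, and let $z=z(X)$.
>    - Let $\sigma=1$ if $z\ge1/2$, and $\sigma=-1$ otherwise.
>    - Let $M=1$ if the hypothesis disagrees with the label, and $M=0$ otherwise.
>    - Put $g=-\dfrac{\sigma(M-\theta)}{2\max\{z,1-z\}}$, and add $gf(X)$ to $\Phi_f$ for every leaf $f$.
> 3. Return the current hypothesis.

Note that $|g|\le1$. The remaining two procedures raise the confidence and find a suitable $\theta$. Put $\bar\eta=\eta_b+\epsilon$ and $\alpha_*=\epsilon(1-2\eta_b)/8$.

> **Select**$(\theta,\alpha,\delta')$
>
> 1. Run Train$(\theta,\alpha)$ independently $t=\lceil3\ln(2/\delta')\rceil$ times.
> 2. Estimate $R$ for all $t$ hypotheses on one fresh sample of size $\lceil3\bar\eta\alpha^{-2}\ln(4t/\delta')\rceil$.
> 3. Return the hypothesis with the least estimate, together with that estimate.

> **Learn**
>
> 1. Set $a=0$ and $W=\eta_b$.
> 2. While $W>\alpha_*$, do the following.
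>    - Call Select with $\theta=a+W/4$ and $\alpha=W/16$.
>    - If the returned estimate exceeds $a+9W/16$, replace $a$ by $a+W/4$.
>    - Replace $W$ by $3W/4$.
> 3. Return the hypothesis found by Select with $\theta=a+W$ and $\alpha=\alpha_*$.

The number of calls to Select is known in advance. Number them backwards, so that the last is call 0, and use $\delta'=\delta2^{-i-1}$ in call $i$.

### 6.2. Proof of correctness

**Theorem 3.** *For every distribution, every target in $\mathcal C_{k,n}$ and every noise rate $\eta\le\eta_b<1/2$, Learn returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It draws at most*

$$m=O\left(\frac{k\,(\eta_b+\epsilon)}{\epsilon^2(1-2\eta_b)^2}\,\log\frac{n}{\eta_b+\epsilon}\,\log\frac1\delta\right)$$

*examples and runs in time $O(mn\log^2(mn)\log(1/\delta))$. The hypothesis can be evaluated in time $O(n\log^2(mn))$.*

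The proof uses five lemmas. Lemmas 1 and 2 analyze the updates and hold for any tree of tests. Lemmas 3 and 4 supply the geometric facts about our tree. Lemma 5 combines them into a guarantee for Train.

Say that $X$ *splits* a node if the tests below that node do not all agree on $X$. Let $s_j(X)$ be the sum of $p(v)$ over the nodes $v$ of depth $j$ that $X$ splits, and put

$$S(X)=\sum_{j=1}^{D-1}(\lambda_j-\lambda_{j-1})s_j(X).$$

**Lemma 1.** *If $\lambda_0\le1$ and $|g|\le1$, then adding $gf(X)$ to every leaf value increases $K\Phi_{\rm root}$ by at most $(g+\lambda_0g^2)z(X)+KS(X)/2$.*

**Proof:** Assume $g\ne0$. Let $\Delta_v$ be the change in $\Phi_v$, and let $p$ denote the probabilities before the update. By (3), at an internal node of depth $j$,

$$e^{\lambda_j\Delta_v}=\sum_c p(c\mid v)e^{\lambda_j\Delta_c}.\tag{4}$$

By induction, $\Delta_v$ lies between $0$ and $g$, and it equals $0$ or $g$ if $v$ is not split.

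Define $\psi_\lambda(x)=(e^{\lambda x}-1)/(e^{\lambda g}-1)$ for $x$ between $0$ and $g$. This equals $\Pr[Y\le x/g]$, where $Y$ has density proportional to $e^{\lambda gy}$ on $[0,1]$. Its derivative in $\lambda$ is therefore $g\operatorname{Cov}(\mathbf 1[Y\le x/g],Y)$, which has absolute value at most $|g|/4$. Also $\psi_\lambda(0)=0$ and $\psi_\lambda(g)=1$ for every $\lambda$.

For a node $v$ of depth $j$, put $q_v=\psi_{\lambda_j}(\Delta_v)$. At a leaf, $q_f=f(X)$. At an internal node, (4) gives $q_v=\sum_c p(c\mid v)\psi_{\lambda_j}(\Delta_c)$, and hence

$$\Big|q_v-\sum_c p(c\mid v)q_c\Big|\le\frac{|g|}4(\lambda_{j+1}-\lambda_j)\sum_{c\text{ split}}p(c\mid v).$$

Multiply by $p(v)$ and sum over the internal nodes. The differences telescope, giving $|q_{\rm root}-z(X)/K|\le|g|S(X)/4$.

Finally, let $g'=(e^{\lambda_0g}-1)/\lambda_0$, so that $g'\le g+\lambda_0g^2$ and $|g'|\le2|g|$. Then

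$$\Delta_{\rm root}=\frac{\ln(1+\lambda_0g'q_{\rm root})}{\lambda_0}\le g'q_{\rm root}\le(g+\lambda_0g^2)\frac{z(X)}K+\frac{g^2S(X)}2.\qquad\square$$

The next lemma allows the noise rate to depend on the instance.

**Lemma 2.** *Fix a test tree of depth at most $D$ with at most $B$ children per node, and leaves $f_1,\dots,f_K$, not necessarily distinct, with defect $b$. Suppose that each node of depth $j$ is split with probability at most $\mu_j$, that $\lambda_0\le1/2$, and that the label of $X$ is flipped with probability $\eta(X)\le\theta\le1/2$. Then Steps 2 and 3 of Train return $H$ with*

$$\mathbb E R(H)\le\theta+2\lambda_0\theta+\frac{4K\ln B}{T}\sum_{j=0}^{D-1}\frac1{\lambda_j}+2K\sum_{j=1}^{D-1}(\lambda_j-\lambda_{j-1})\mu_j+4\,\mathbb Eb.\tag{5}$$

**Proof:** Consider the potential $\Psi=K\Phi_{\rm root}-\sum_i\Phi_{f_i}$. At depth $j$, (3) gives

$$\max_c\Phi_c\le\Phi_v\le\max_c\Phi_c+(\ln B)/\lambda_j.$$

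So $\Psi\ge0$ always, and its initial value satisfies $\Psi_0\le K\ln B\sum_{j<D}1/\lambda_j$.

Fix the current state and consider one update. Let $z^\circ=0$ if $X$ is positive, and $z^\circ=\max\{1,z^*(X)\}$ if $X$ is negative. Then $|z^\circ-z^*(X)|=b(X)$. By Lemma 1, the change in potential satisfies

$$\Delta\Psi\le g(z-z^\circ)+\lambda_0g^2z+\tfrac K2S(X)+b(X).\tag{6}$$

We bound the first three terms in turn.

*First term.* Write $w=\max\{z,1-z\}$ and $\nu=\frac12+\sigma(z^\circ-\frac12)$. Since $\sigma(z-\frac12)=w-\frac12$, we have $\sigma(z-z^\circ)=w-\nu$. Therefore

$$g(z-z^\circ)=-\frac{M-\theta}2+\frac{(M-\theta)\nu}{2w}.$$

If the hypothesis agrees with the target on $X$, then $\nu\ge1$ and $\mathbb E[M-\theta\mid X]=\eta(X)-\theta\le0$. If it disagrees, then $\nu\le0$ and $\mathbb E[M-\theta\mid X]=1-\eta(X)-\theta\ge0$. In both cases the last fraction has nonpositive conditional mean. So the first term of (6) has mean at most $-(R-\theta)/2$, where $R=\mathbb EM$ is the noisy error of the current hypothesis.

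*Second term.* Since $z\le w$ and $w\ge1/2$, we have $g^2z\le(M-\theta)^2/2$. This holds even though the score may be as large as $K$. Moreover,

$$\mathbb E(M-\theta)^2=(1-2\theta)(R-\theta)+\theta(1-\theta).$$

*Third term.* The probabilities $p(v)$ at any one depth sum to at most one, and $X$ is independent of them. So $\mathbb ES(X)\le\bar S$, where $\bar S=\sum_{j=1}^{D-1}(\lambda_j-\lambda_{j-1})\mu_j$.

With $\chi=1-\lambda_0(1-2\theta)\in[\frac12,1]$, these bounds give

$$\mathbb E\Delta\Psi\le-\tfrac\chi2(R-\theta)+\tfrac12\lambda_0\theta+\tfrac K2\bar S+\mathbb Eb.$$

Sum over $T$ updates and use $\Psi\ge0$. Because $\tau$ is uniform,

$$\tfrac\chi2\big(\mathbb ER(H)-\theta\big)\le\Psi_0/T+\tfrac12\lambda_0\theta+\tfrac K2\bar S+\mathbb Eb.$$

The right side is nonnegative and $2/\chi\le4$, so (5) follows. $\square$

For an interval $u$, let $\pi(u)=\Pr[X^+\cap u\ne\emptyset]$. Call the unlabeled sample *good* if every open atom has $\pi\le\beta$, and every open cell of level $j$ has $\pi\le\max\{\beta,12n2^{-j}\}$.

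**Lemma 3.** *The unlabeled sample is good with probability at least $1-\beta$. For a good sample, each node of depth $j\ge1$ is split with probability at most $\beta+48n2^{-j}$.*

**Proof:** Index the points of $G$ by their example and their position in it. An open cell is specified by two endpoints, each an indexed point or $\pm\infty$. There are at most $(3nm_u+2)^2$ such pairs.

Fix a pair, and condition on the at most two examples that determine its interval $u$. Suppose $\pi(u)>\beta$. By the Chernoff bound, except with probability $e^{-(m_u-2)\beta/8}$, at least $(m_u-2)\pi(u)/2\ge m_u\pi(u)/4$ of the other examples contribute a point to $G\cap u$. For a large enough constant in the definition of $m_u$, the total failure probability over all pairs is at most $\beta$.

Outside this failure event, an open cell $u$ of level $j$ with $\pi(u)>\beta$ is not an atom, and it satisfies $m_u\pi(u)/4\le3nm_u2^{-j}$. So the sample is good.

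For the second assertion, we show that a node with cell $u$ can be split only if $u$ is divided and meets $X^+$. If $u$ is an atom, all tests below the node are identical. Suppose instead that $X^+$ misses $u$.

- The cell $u$ contains no boundary point of $X+[-1,1]$, so it lies inside that set or outside it. Hence the tests below $\mathrm{Far}(u)$ agree.
- The intervals tested below $\mathrm{Pre}(v,u)$ differ only within $u$, so these tests agree. The same holds for $\mathrm{Suf}(v,u)$.
- No test below $\mathrm{In}(u)$ fires.

Since $u$ has level at least $j-2$, the bound follows. $\square$

**Lemma 4.** *For a good sample, there are $K=4k+3$ leaves whose defect satisfies $\mathbb Eb\le3k\beta$.*

**Proof:** For each target point $t\in P$, take $\mathrm{Far}(u)$, where $u$ is the atom containing $t$.

The complement of $P+[-1,1]$ consists of at most $k+1$ open intervals. For each such interval $J$, let $J'$ be the union of the atoms contained in $J$. If $J'$ is a single atom $u$, take $\mathrm{Pre}(u,u)$. If it has several atoms, consider the smallest cell containing it. Then $J'$ consists of that cell's middle child, a possibly empty suffix of its left child, and a possibly empty prefix of its right child. So at most three tests detect whether $X$ meets $J'$, and we take them. Repeat a test if necessary to obtain exactly $K$.

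None of these tests fires on a positive example. Thus $b(X)$ is the indicator that $X$ is negative and no test fires. This can happen in two ways.

*Case 1.* Some $t\in P$ lies outside $X+[-1,1]$, but its atom meets that set. Then the atom is open and contains a boundary point of $X+[-1,1]$, which belongs to $X^+$.

*Case 2.* Some point of $X$ lies in $J\setminus J'$. Then its atom is open and contains an endpoint of $J$, which belongs to $P^+$.

In either case $X^+$ meets one of the at most $3k$ open atoms that contain a point of $P^+$. Each is met with probability at most $\beta$. $\square$

**Lemma 5.** *Train$(\theta,\alpha)$ draws $O\big(\frac{k(\theta+\alpha)}{\alpha^2}\log\frac n{\theta+\alpha}\big)$ examples. If $\eta(X)\le\theta$ for all $X$, its output satisfies $\mathbb ER(H)\le\theta+\alpha$.*

**Proof:** Fix a good sample. Since the rates are at most one, Lemma 3 gives

$$\sum_j(\lambda_j-\lambda_{j-1})\mu_j\le\beta+48n\lambda_02^{-j_0}\sum_{i\ge1}2^{-i/2}\le2\beta.$$

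The four terms after $\theta$ in (5) are therefore at most $\alpha/4$, $\alpha/2$, $\alpha/8$ and $12k\beta$. A sample that is not good adds at most $\beta$ to the expectation. As $(12k+1)\beta\le\alpha/8$, we get $\mathbb ER(H)\le\theta+\alpha$.

Next, $\sum_{j<D}1/\lambda_j\le(j_0+4)/\lambda_0+D$. Since $k\le n$, we have $j_0=O(\log\frac n{\theta+\alpha})$ and $D=O(\log\frac n\alpha)$. Hence

$$m_u+T=O\Big(\frac{k(\theta+\alpha)}{\alpha^2}\log\frac n{\theta+\alpha}+\frac k\alpha\log\frac n\alpha\Big).$$

The first term dominates because $x\ln(n/x)$ is increasing on $(0,1]$. $\square$

**Proof [Theorem 3]:** In each call to Select, consider the true and estimated values of $R$, both capped at $\bar\eta$. Every call has $\alpha\le\bar\eta$. By the Chernoff bound, with probability at least $1-\delta'/2$, all capped estimates are within $\alpha$ of the capped true values. For a hypothesis with $R>\bar\eta$, this follows by comparison with the case $R=\bar\eta$. All upper bounds below are less than $\bar\eta$, so the caps do not affect them.

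We claim that the loop maintains $\eta\in[a,a+W]$. If the returned estimate is at most $a+9W/16$, then (2) gives $\eta\le R(H)\le a+10W/16$. It is then correct to keep the lower three quarters of the interval.

Keeping the upper three quarters is wrong only if $\eta<a+W/4$. In that case $R(H)-a$ is nonnegative for each run of Train, and by Lemma 5 it has mean at most $5W/16$. By Markov's inequality, each run has $R(H)\le a+W/2$ with probability at least $3/8$. Except with probability $\delta'/2$, some run achieves this. The returned estimate is then at most $a+9W/16$, so the wrong choice is not made.

In the final call, $\eta\le\theta\le\eta+\alpha_*$. Thus $R(H)-\eta$ is nonnegative with mean at most $2\alpha_*$. Except with probability $\delta'/2$, some run has $R(H)\le\eta+4\alpha_*$, and the selected hypothesis has $R(H)\le\eta+6\alpha_*$. By (2), its error is at most $\epsilon$. The failure probabilities of all calls sum to at most $\delta$.

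Call $i$ has $\theta+\alpha\le\bar\eta$ and $\alpha=\Omega((4/3)^i\alpha_*)$. By Lemma 5, the total number of examples is

$$O\Big(\frac{k\bar\eta}{\alpha_*^2}\log\frac n{\bar\eta}\ \sum_{i\ge0}\Big(\frac9{16}\Big)^i\Big(i+\log\frac1\delta\Big)\Big),$$

which is the stated bound.

It remains to bound the time. There are $O(nm_u)$ cells, each the cell of $O(D)$ nodes, so the tree is built and initialized in time $O(nm_uD)$. We store only the probabilities $p(c\mid v)$.

Given $X$, expand the root and those nodes whose cells are divided and meet $X^+$. There are at most $3n$ such cells per level, and hence $O(nD^2)$ such nodes. Every unexpanded child is unsplit, by the proof of Lemma 3. For the $O(nD)$ children of type Far, the common value of the tests below is found by binary search in $X$. For the others, it is found in constant time from the extreme points of $X$ in the relevant cell.

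An update shifts all values $\Phi$ within an unsplit subtree equally, so the probabilities inside it do not change. At expanded nodes, compute $\Delta_v$ from (4) and multiply $p(c\mid v)$ by $e^{\lambda_j(\Delta_c-\Delta_v)}$. Thus scoring and updating take time $O(nD^2)$. Evaluating all the candidates in Select accounts for the extra factor $\log(1/\delta)$. $\square$

## 7. Patterns in higher dimensions

Lemma 2 uses no geometry, so only the family of tests has to change. Constants in this section depend on $d$.

**Theorem 4.** *For every fixed $d$, the class $\mathcal C^d_{k,n}$ is PAC learnable in polynomial time under classification noise of rate $\eta\le\eta_b<1/2$ from*

$$O\left(\frac{k^{\lceil d/2\rceil}(\eta_b+\epsilon)}{\epsilon^2(1-2\eta_b)^2}\,\log\frac{n}{\epsilon(1-2\eta_b)}\,\log\frac1\delta\right)$$

*examples.*

**Proof:** Apply the standard lifting $\hat x=(x,\|x\|^2)\in\mathbb R^{d+1}$. For each $t$ there is an affine function $l_t$ with $l_t(\hat x)=\|x-t\|^2-1$. Call a test *basic* if it asks whether the lifted instance meets a given intersection of at most $d+2$ closed halfspaces, or if it is the negation of such a test.

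We first show that, for every $\beta>0$, there are $K=O(k^{\lceil d/2\rceil})$ basic tests with expected defect at most $\beta$. For each $t\in P$, take the test that fires when the lifted instance misses $\{l_t\le0\}$. These tests detect the first kind of negative example in Section 4.

The second kind occurs when the lifted instance meets the nonempty open polyhedron $\{y:l_t(y)>0\text{ for all }t\in P\}$. As $L\to\infty$, the polytopes

$$\{y\in[-L,L]^{d+1}:l_t(y)\ge1/L\text{ for all }t\in P\}$$

increase to this polyhedron. For large $L$, the polytope is therefore full-dimensional, and the probability of meeting the polyhedron but not the polytope is at most $\beta$.

Move the bounding hyperplanes outward by small generic amounts. The polytope becomes simple and stays inside the polyhedron. By Theorem 2 it has $O(k^{\lceil d/2\rceil})$ vertices. Its barycentric subdivision has $(d+1)!$ simplices per vertex, and each simplex gives a basic test. None of our tests fires on a positive example, so their expected defect is at most $\beta$. By repeating a test, we may take $K\ge2$ to depend only on $k$ and $d$.

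Now put $\beta=\alpha/(32K)$ and draw $m_u=\Theta(\beta^{-1}\log(n/\beta))$ examples. Halfspaces cut out $O((nm_u)^{d+1})$ subsets of their lifted points, and one halfspace for each subset can be listed in polynomial time. List all basic tests formed from these halfspaces. There are $B=(nm_u)^{O(1)}$ of them, and every basic test agrees on the sample with a listed one.

By the same count, the disagreement sets of pairs of basic tests have $\Pi(m)\le(nm)^{O(1)}$. By Theorem 1, with probability at least $1-\beta$, any two basic tests that agree on the sample disagree with probability at most $\beta$. Changing one test changes $b(X)$ by at most one, and only where the two tests disagree. So some $K$ listed tests have $\mathbb Eb\le(K+1)\beta$.

Run Train on the tree of depth $D=1$ whose leaves are the listed tests, with $\lambda_0$ and $T$ given by the earlier formulas. Lemma 2 yields

$$\mathbb ER(H)\le\theta+\alpha/4+\alpha/2+4(K+1)\beta+\beta\le\theta+\alpha,$$

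using $O(K(\theta+\alpha)\alpha^{-2}\log(n/\alpha))$ examples. The analysis of Select and Learn is unchanged. $\square$

## 8. Lower bounds

Throughout this section $\delta=1/4$, and time is measured in bit operations (see Note 2). Both reductions use the following construction on the line.

Fix integers $\kappa\ge1$ and $q\ge2$. For $i\in[\kappa]$, *cluster* $i$ has two *anchors* $10i\pm1$ and $q$ *slots* $10i+j/(2q)$, $j\in[q]$. A *selection* chooses one slot $x$ in each cluster. Its pattern consists of the $2\kappa$ points $x\pm(1+\frac1{4q})$. Direct inspection gives three facts.

- **(a)** Every anchor is within distance one of a pattern point, and every pattern point is within distance one of an anchor.
- **(b)** A slot is within distance one of a pattern point if and only if it is not selected.
- **(c)** The distance from an anchor or slot to a pattern point always differs from one by at least $1/(4q)$.

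So an instance consisting of all the anchors and some slots is positive exactly when it contains no selected slot.

In particular, the $\kappa$ instances obtained by adding the first slot of one cluster to the anchors are shattered. Learning a class of VC dimension $V\ge2$ to small error requires $\Omega(V/\epsilon)$ examples (Ehrenfeucht et al., 1989). Hence $\Omega(k/\epsilon)$ examples are necessary when $n>k\ge4$, regardless of running time.

### 8.1. The dependence on $k$

For fixed $d$, the VC dimension of $\mathcal C^d_{k,n}$ is $O(k\log n)$ (Goldberg & Jerrum, 1995). A learner with unlimited time therefore needs only about $k\log n/\epsilon$ noise-free examples. Efficient learners need far more.

**Theorem 5.** *Fix $d\ge3$, let $r=\lceil d/2\rceil$, and assume $\mathrm{PC}_r$. There is a constant $c_d>0$ with the following property. Along any sequence with $k\to\infty$, $n=k^{2r}$ and $k^{-O(1)}\le\epsilon\le1/4$, no polynomial-time algorithm learns $\mathcal C^d_{k,n}$ from $c_dk^{\lceil d/2\rceil}/\epsilon$ noise-free examples.*

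For $d=3$ and $d=4$, only the conjecture for graphs is needed. The geometric step places $r$ independent copies of the line in $\mathbb R^{2r-1}$. It is related to the known unions of unit balls in $\mathbb R^3$ with quadratic complexity (Brönnimann & Devillers, 1999).

**Lemma 6.** *Fix $r\ge2$ and let $q$ be sufficiently large. There are explicit maps $\iota:\mathbb R^r\to\mathbb R^{2r-1}$ and $\phi_1,\dots,\phi_r:\mathbb R\to\mathbb R^{2r-1}$ such that*

$$\|\iota(x_1,\dots,x_r)-\phi_a(t)\|\le1\iff|x_a-t|\le1$$

*whenever $x_1,\dots,x_r$ are anchors or slots and $t$ belongs to the pattern of a selection. This remains true when $\iota$ is rounded to $O(\log(\kappa q))$ bits.*

**Proof:** Let $\omega=1/(10\kappa+2)$, so that all the numbers concerned lie in $[0,1/\omega]$. Put

$$\xi=\omega^2/q,\qquad \ell=\sqrt{(1-\xi^2)/(r-1)},\qquad \mathbf u(x)=(\cos\omega x,\sin\omega x).$$

View $\mathbb R^{2r-1}$ as a product of $r-1$ planes and a line, and define

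$$\iota(x)=(\ell\mathbf u(x_1),\dots,\ell\mathbf u(x_{r-1}),\xi x_r),\qquad\phi_r(t)=(0,\dots,0,\xi t).$$

For $a<r$, let $\phi_a(t)$ be $2\ell(\cos\omega)\mathbf u(t)$ in plane $a$ and zero elsewhere. Then

$$\|\iota(x)-\phi_r(t)\|^2-1=\xi^2\big((x_r-t)^2-1\big),$$

which settles the case $a=r$. For $a<r$,

$$\|\iota(x)-\phi_a(t)\|^2-1=4\ell^2\cos\omega\,\big(\cos\omega-\cos(\omega(x_a-t))\big)+\xi^2(x_r^2-1).$$

The first term on the right has the sign of $|x_a-t|-1$. By (c), its magnitude is $\Omega(\omega^2/q)$. The second has magnitude at most $\omega^2/q^2$, so it does not change the sign. All these quantities are bounded away from zero by an inverse polynomial in $\kappa q$, which permits the rounding. $\square$

The reduction follows the method of Daniely, Linial, and Shalev-Shwartz (2014). It builds a sample that is consistent with a pattern in the planted case and has random labels otherwise.

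**Proof [Theorem 5]:** If $d=2r$, append a zero coordinate to all points. Put $\kappa=\lfloor k/(2r)\rfloor$ and $q=\kappa^2$. Choose $c_d$ so that, for large $k$, the supposed learner uses at most $\kappa^r/(32\epsilon)$ examples.

Take an $r$-uniform hypergraph whose $N=r\kappa q$ vertices are the pairs $(a,x)$, with $a\in[r]$ and $x$ a slot. Let $\rho=\kappa^{-7/4}$, so that $\rho^2N=r\kappa^{-1/2}=N^{-\Omega(1)}$.

Let $A$ be the set of points $\iota(x,\dots,x)$ with $x$ an anchor. For each $I=(i_1,\dots,i_r)\in[\kappa]^r$, choose an independent fair bit $y_I$ and form an instance $X_I$ as follows. Start with $A$. For every tuple of slots with $x_a$ in cluster $i_a$, add $\iota(x_1,\dots,x_r)$ if the edge indicator of $\{(1,x_1),\dots,(r,x_r)\}$ differs from $y_I$. Then $|X_I|\le2\kappa+q^r\le n$.

Run the learner on the distribution that gives $(X_I,y_I)$ for a uniform $I$ with probability $4\epsilon$, and $(A,1)$ otherwise. Report "planted" if its hypothesis mislabels at most a quarter of the $X_I$.

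*Case 1: the hypergraph is random.* Different tuples use different edge indicators, so the instances are jointly independent of the bits $y_I$. The expected number of draws from among the $X_I$ is at most $\kappa^r/8$. Except with probability $e^{-\Omega(\kappa^r)}$, the learner thus sees at most a quarter of the bits. The others remain independent and fair given the hypothesis and all the instances, so the expected fraction mislabeled is at least $3/8$. By Hoeffding's inequality, we report "planted" with probability $e^{-\Omega(\kappa^r)}$.

*Case 2: a clique is planted.* Except with probability $r\kappa e^{-\rho q}=o(1)$, for every $a$ and every cluster there is a slot $x$ in that cluster with $(a,x)$ in the clique. Choosing such slots gives a selection for each $a$. Let $P_a$ be its pattern, and let $P=\bigcup_a\phi_a(P_a)$. Then $|P|\le2r\kappa\le k$.

By (a) and Lemma 6, $A$ is a positive example of $C_P$. By (b) and Lemma 6, the image of a tuple of slots is farther than one from $P$ exactly when, for every $a$, the slot $x_a$ belongs to selection $a$.

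For each $I$ there is exactly one such tuple. Its vertices lie in the clique, so its edge indicator is 1, and it was added to $X_I$ exactly when $y_I=0$. Thus $C_P(X_I)=y_I$ for all $I$. The learner achieves error at most $\epsilon$ with probability at least $3/4$, and we then report "planted".

Repeat the experiment $\lceil\lg k\rceil$ times with fresh randomness, and report "planted" if any repetition does. Both error probabilities tend to zero, contradicting $\mathrm{PC}_r$. $\square$

### 8.2. The dependence on $\epsilon$ and $\eta$

For halfspaces with a margin, Diakonikolas et al. (2023) proved that efficient statistical query learners need a quadratic dependence on $1/\epsilon$ under classification noise. The same dependence is needed for patterns on the line. We defer the proof to the Appendix.

**Theorem 6.** *Assume $\mathrm{PC}_2$, fix $0<c<1$, and write $Q=\eta/(\epsilon(1-2\eta))$. Consider any sequence of parameters with*

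$$\epsilon\to0,\qquad\epsilon^{1-c}\le\eta<1/2,\qquad k\ge4\lg(1/\epsilon),\qquad k+Q^2\le n\le\epsilon^{-O(1)}.$$

*Along this sequence, no polynomial-time algorithm learns $\mathcal C_{k,n}$ from $k\eta/(\epsilon^{2-c}(1-2\eta)^2)$ examples, even if it knows $\eta$.*

For smaller $\eta$, the unconditional bound $\Omega(k/\epsilon)$ is already of at least this order.

## 9. Concluding remarks

Patterns on the line and in the plane can be learned efficiently under any classification noise rate below $1/2$ from a sample linear in $k$. Subject to the planted clique conjectures, the exponent of $k$ is exactly $\lceil d/2\rceil$ in every fixed dimension, for learners whose sample size is polylogarithmic in $n$.

Several questions remain. For $d\ge3$, our lower bounds treat $k^{\lceil d/2\rceil}$ and $1/\epsilon^2$ separately, and we have not shown that their product is necessary. We also do not know whether the term $\log(1/\delta)$ in (1) can be made additive.

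Finally, Lemma 5 gives expected noisy error at most $\theta+\alpha$ even when the noise rate varies from one image to another, provided it never exceeds $\theta$. This makes Train a natural candidate for experiments on real landmark data.

## Appendix

We prove Theorem 6. The use of rows of an adjacency matrix as examples follows Berthet and Rigollet (2013).

**A noisy conjunction.** Put $h=1-2\eta$. Choose the integer $s$ for which $\zeta=2^{-s}/\eta$ lies in $[16\epsilon,32\epsilon)$. Then $s\to\infty$ and $s\le2\lg(1/\epsilon)$. Since $Q\ge\epsilon^{-c}$, we have

$$\rho:=\frac{\zeta h}{\eta+\zeta h}=\Theta(1/Q)=O(\epsilon^c).$$

Let $q=\lceil s/\rho\rceil$ and $Z=1+\zeta h\le2$.

For an $s$-subset $E$ of $[q]$, let $F_E(x)=\bigwedge_{j\in E}x_j$. Let $U$ be uniform on $\{0,1\}^q$, and let $U_E$ be $U$ conditioned on $F_E=1$. Define the distribution $\mathcal D_E$ by its density with respect to $U$: it is $1/Z$ where $F_E=0$, and $(1-\eta)/(\eta Z)$ where $F_E=1$.

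Label examples by $F_E$ with noise rate $\eta$. The joint density for label 0 is $(1-\eta)/Z$ everywhere. For label 1 it is $(\eta+hF_E(x)/\eta)/Z$. So a noisy example can be generated as follows.

- The label is 1 with probability $(\eta+\zeta h)/Z\le2\eta$.
- Given label 0, $x$ has distribution $U$.
- Given label 1, $x$ has distribution $(1-\rho)U+\rho U_E$.

Under $\mathcal D_E$, the positive instances have probability $\zeta(1-\eta)/Z\ge4\epsilon$. Hence any $H$ with error at most $2\epsilon$ under $\mathcal D_E$ satisfies

$$U_E(H=1)\ge\tfrac12,\qquad U(H=1)\le2^{-s}+2\epsilon Z\le20\epsilon.\tag{7}$$

**Many conjunctions in one pattern.** Let $J=\lfloor k/(2s)\rfloor\ge k/(4s)$. Use the construction of Section 8 with $Js$ clusters, grouped into $J$ blocks of $s$ clusters. Given $s$-subsets $E_1,\dots,E_J$, let the clusters of block $i$ select the slots numbered by $E_i$, one per cluster.

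Encode $(i,x)\in[J]\times\{0,1\}^q$ by taking all the anchors and, in each cluster of block $i$, the slots $j$ with $x_j=0$. This instance has at most $k+sq\le n$ points, and its correct label is $F_{E_i}(x)$. We draw $i$ uniformly and $x$ from $\mathcal D_{E_i}$.

**The test.** Suppose a learner uses $m=\epsilon^ckQ^2/\eta$ examples, which is the number in the theorem. Let $L=\lceil\epsilon^{c/2}Q^2\rceil$. Then $L\ge Q^{3/2}$, so $q=o(L)$, and $\rho^2L=\Theta(\epsilon^{c/2})$. Take a graph on $N=s(q+2L)$ vertices. We have $\rho^2N=O(s\epsilon^{c/2})\le N^{-\Omega(1)}$, as required.

Perform $s$ trials on disjoint sets of $q+2L$ vertices. In a trial, use $q$ vertices as columns. The adjacency vectors of the other $2L$ vertices to the columns are the *rows*.

1. Choose a uniform block $i^*$, and independent uniform sets $E_i$ for the other blocks.
2. Run the learner on examples generated as above. Whenever block $i^*$ and label 1 are drawn, take $x$ to be the next of the first $L$ rows. Abandon the trial if these rows run out.
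3. Let $H$ be the resulting hypothesis restricted to block $i^*$. Let $Y$ count the last $L$ rows that $H$ accepts. Let $Y'$ count the vectors it accepts among $L$ fresh draws from $U$.
4. Report "planted" if $Y'\le\epsilon^cL$ and $Y-Y'\ge\rho L/4$.

The test answers "planted" if some trial does. The expected number of rows requested in Step 2 is at most $2\eta m/J\le8s\epsilon^cQ^2=o(L)$. So a trial is abandoned with probability $o(1)$.

*Case 1: the graph is random.* Given $H$, the counts $Y$ and $Y'$ are independent binomials with the same success probability $u$. If $u>2\epsilon^c$, Chebyshev's inequality gives

$$\Pr[Y'\le\epsilon^cL]\le\frac2{\epsilon^cL}=O(\epsilon^{c/2}).$$

Otherwise it gives

$$\Pr[Y-Y'\ge\rho L/4]\le\frac{64\epsilon^c}{\rho^2L}=O(\epsilon^{c/2}).$$

Over all $s$ trials, the probability of a false report is $o(1)$.

*Case 2: a clique is planted.* The number of columns in the clique is binomial, with mode $s$ and variance at most $s+1$. So it equals $s$ with probability $\Omega(s^{-1/2})$. Condition on this event, and let $E_{i^*}$ be the set of those columns. This set is uniform. Given it, the rows are independent with distribution $(1-\rho)U+\rho U_{E_{i^*}}$.

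With an unlimited supply of rows, the learner would receive correctly distributed examples, and $i^*$ would be independent of the target and the sample. With probability at least $3/4$ the learner has error at most $\epsilon$. In that event, at least half the blocks have conditional error at most $2\epsilon$. So with probability at least $3/8-o(1)$, the trial is completed and $H$ satisfies (7).

For such an $H$, we have $\mathbb EY'\le20\epsilon L=o(\epsilon^cL)$. Also $\mathbb E(Y-Y')\ge\rho L/3$ and $\operatorname{Var}(Y-Y')=O(\epsilon^cL)=o(\rho^2L^2)$. By the inequalities of Markov and Chebyshev, the trial reports "planted" with probability $1-o(1)$.

The trials are independent, so one of them reports "planted" with probability $1-e^{-\Omega(\sqrt s)}$. This contradicts $\mathrm{PC}_2$. $\square$

## Notes

1. Exact exponentials and logarithms are only a convenience. Suppose the hypothesis and the update use a nonnegative score within $\xi$ of $z$, and $g$ is rounded to within $\xi/K$. This adds $O(\xi)$ to the right side of (6). Taking $\xi$ to be a small multiple of $\alpha$ and adjusting constants gives polynomial bit complexity on rational inputs.
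2. In the lower bounds, $\epsilon$ and $\eta$ are rationals with encodings of polynomial length, and biased coins are simulated with negligible error. The learner and its hypothesis are stopped at their time bounds if the data are not consistent with any pattern.

## References

Berthet, Q., & Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

Brönnimann, H., & Devillers, O. (1999). The union of unit balls has quadratic complexity, even if they all contain the origin. INRIA research report.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., & Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. arXiv:1702.08211.

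Chandrasekaran, G., Kontonis, V., Stavropoulos, K., & Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*. arXiv:2501.09851.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2014). From average case complexity to improper learning complexity. *STOC*. arXiv:1311.2272.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., & Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Diakonikolas, I., & Zarifis, N. (2024). A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*. arXiv:2501.09691.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. G. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 247–261.

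Gaillard, P., & Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. arXiv:1502.07697.

Goldberg, P., Goldman, S., & Scott, S. (1996). PAC learning of one-dimensional patterns. *Machine Learning*, 25, 51–70.

Goldberg, P., & Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Goldman, S., Kwek, S., & Scott, S. (1997). Agnostic learning of geometric patterns. *Conference on Computational Learning Theory*, 325–333.

Goldman, S., & Scott, S. (1999). A theoretical and empirical study of a noise-tolerant algorithm to learn geometric patterns. *Machine Learning*, 37, 5–49.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Luo, Y., & Zhang, A. R. (2020). Open problem: Average-case hardness of hypergraphic planted clique detection. arXiv:2009.05870.

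Maass, W., & Warmuth, M. K. (1995). Efficient learning with virtual threshold gates. *International Conference on Machine Learning*.

Martin, M., Mertikopoulos, P., Rahier, T., & Zenati, H. (2022). Nested bandits. *International Conference on Machine Learning*.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 179–184.

Montasser, O., Goel, S., Diakonikolas, I., & Srebro, N. (2020). Efficiently learning adversarially robust halfspaces with noise. arXiv:2005.07652.

Sabato, S., Shalev-Shwartz, S., Srebro, N., Hsu, D., & Zhang, T. (2015). Learning sparse low-threshold linear classifiers. *Journal of Machine Learning Research*, 16, 1275–1304.
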